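\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DCal}{\mathcal{D}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\YCal}{\mathcal{Y}}
\newcommand{\SCal}{\mathcal{S}}
\newcommand{\JCal}{\mathcal{J}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\OT}{\widehat{\mathrm{OT}}}

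\begin{document}

\begin{center}
{\bf\LARGE A Global Linear Rate at Cubic Cost for\\[.2cm] Kernel-Based Optimal Transport}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kernel-based optimal transport (OT) estimators are defined by a semidefinite program on $n$ filling points. Two kinds of guarantee are known for it. The semismooth Newton (SSN) method of Lin, Cuturi and Jordan uses a safeguard that costs $O(n^3)$ per iteration and has residual $O(1/\sqrt{k})$. The short-step interior-point method converges linearly, but spends $O(n^{3.5})$ operations to halve the error. We give a safeguard with residual at most $\sqrt{n}\,2^{-k}$ whose expected cost per iteration is still $O(n^3)$, throughout the range of regularization parameters covered by the statistical theory. No nondegeneracy, strict complementarity or separation of the points is assumed, and local quadratic convergence is retained. The proof rests on a new geometric fact. For measures on $\br^d$, a Sobolev kernel of order $m>2d$ and a trace penalty $\lambda_1$, the log-determinant barrier has parameter $O(\lambda_1^{-d/m})$ on the relevant part of the feasible set, however large $n$ is. For sufficiently dense filling points, no self-concordant barrier on that set has a parameter of smaller order.
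\end{abstract}

\section{Introduction}\label{sec:intro}
Estimating the optimal transport (OT) cost between two distributions from samples is a basic task in statistics and machine learning. In high dimension $d$, the error of the plug-in estimator decays only as $n^{-2/d}$ \citep{Chizat}. Faster rates are possible for smooth densities, and it is natural to ask how much computation they require.

\paragraph{Kernel-Based Estimators.} \citet{Vacher} write the slack of the dual OT constraint as a sum of squares in a Sobolev space and impose this identity at $n$ filling points. With enough smoothness, the resulting estimator attains the rate $\tilde O(n^{-1/2})$. Computing it means minimizing a convex quadratic function of $n$ variables under an $n\times n$ linear matrix inequality.

\paragraph{Existing Solvers.} The short-step interior-point method (SSIPM) of \citet{Vacher} reaches accuracy $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ Newton steps of cost $O(n^3)$. The growth of this count with $n$ led \citet{Lin} to express optimality as a nonsmooth equation $R(w)=0$ and to solve it by a semismooth Newton (SSN) method, safeguarded by extragradient (EG) steps. They prove the global rate $\|R(w_k)\|=O(1/\sqrt k)$, with an instance-dependent constant, and a local quadratic rate at a regular solution. Thus one guarantee pays a factor $\sqrt n$ and the other a factor $\epsilon^{-2}$.

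\paragraph{Smoothness as a Computational Resource.} Neither analysis uses the smoothness of the kernel. The factor $\sqrt n$ comes from the barrier parameter $n$ of the semidefinite cone. We show that the part of the cone that matters here has a much smaller parameter. This does not follow from a low-rank approximation of the kernel matrix, whose rank would have to grow as $\epsilon\to0$. Nor is it a standard effective-dimension bound, since the variable is a \emph{signed} measure whose total variation is not controlled by its mass. Our estimate holds for the exact problem, uniformly up to the boundary of the feasible set.

\paragraph{Contributions.} Let $m$ be the order of the kernel and $\lambda_1$ the trace penalty. We prove that the log-determinant barrier, with one added constraint on the mass, has parameter $O(\lambda_1^{-d/m})$ for every configuration of points (Theorem~\ref{thm:barrier}), and that this order is optimal (Proposition~\ref{prop:lower}). We then show that all Newton steps needed to halve the error bound can share $O(1)$ matrix factorizations. Using this procedure in place of the EG step gives $\|R(w_k)\|\le\sqrt n\,2^{-k}$, at expected cost $O(n^3)$ per safeguard step whenever $\lambda_1\ge n^{-m/(2d)}$ (Theorem~\ref{thm:global}). The local quadratic rate is preserved (Theorem~\ref{thm:local}). Table~\ref{tab} compares the guarantees.

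\begin{table}[t]\centering
\begin{tabular}{lll}\toprule
Method & Steps & Arithmetic operations\\ \midrule
EG safeguard \citep{Lin} & $O(\epsilon^{-2})$ & $O(n^3\epsilon^{-2})$\\
SSIPM \citep{Vacher} & $O(n^{1/2}\log(n/\epsilon))$ & $O(n^{3.5}\log(n/\epsilon))$\\
Safeguard of this paper & $O(n^{d/(4m)}\log(n/\epsilon))$ & $O(n^3\log(n/\epsilon))$, expected\\ \bottomrule
\end{tabular}
\caption{Cost of accuracy $\epsilon$ for $\lambda_1=\lambda_2=n^{-1/2}$, with classical matrix multiplication. The constants in the first row depend on the instance. Note that $d/(4m)<1/8$.}\label{tab}
\end{table}

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} recalls the estimator. Section~\ref{sec:alg} presents the method and states the results. Section~\ref{sec:conclu} lists their limitations. All proofs are in the appendices.

\section{Further Related Works}\label{sec:related}
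The local theory of SSN methods goes back to \citet{QiSun}. The global rate of \citet{Lin} is inherited from the analysis of EG by \citet{Cai}. Anchoring improves residual rates for minimax problems to $O(1/k)$ \citep{Yoon}. The globalized SSN method of \citet{Alphonse} has a sublinear rate on convex problems, and a linear rate governed by a Polyak--\L{}ojasiewicz constant when one exists. \citet{Muzellec} apply gradient methods to a relaxation of the kernel-based OT problem.

Kernel sums of squares were introduced in global optimization by \citet{Rudi}, also with an $n^{3.5}$ interior-point bound. Interior-point methods for polynomial sums of squares are studied by \citet{Papp} and \citet{JNW}. For general semidefinite programs, \citet{JKLPS} and \citet{SZb} lower the amortized cost of a step while keeping $\tilde O(\sqrt n)$ steps. The barrier of \citet{SZa} has a parameter nearly linear in the number of variables, which is again $n$ here. We know of no earlier bound on the barrier parameter of kernel-based OT that is independent of $n$.

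Several of our tools are borrowed. Coverings adapted to a measure are due to \citet{Birman}, and our radius function is modeled on that of \citet{Shen}. The path-following framework is classical \citep{Nesterov}. Our low-rank correction is a factored block BFGS update, as in \citet{Gower}. Low-rank maintenance in interior-point methods appears in \citet{JKLPS} and \citet{Vladu}, and preconditioning based on a few outlying eigenvalues in \citet{ZL}. \citet{SZb} also recompute exactly only once per epoch, and they control the slack within an epoch by an inequality of the form~\eqref{eq:move}.

\section{Background: Kernel-Based OT}\label{sec:prelim}
Let $\hat\mu$ and $\hat\nu$ be probability measures, typically empirical ones, on $\XCal,\YCal\subset\br^d$. Let $\zeta_i=(\tilde x_i,\tilde y_i)$, $1\le i\le n$, be filling points in $Z=\XCal\times\YCal$. The kernels $k_X,k_Y,k_{XY}$ have reproducing kernel Hilbert spaces $H_X,H_Y,H_{XY}$, and $w_{\hat\mu}\in H_X$, $w_{\hat\nu}\in H_Y$ are the kernel mean embeddings.

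\begin{assumption}\label{ass}
(i) The sets $\XCal,\YCal$ are bounded, open and convex. (ii) For an integer $m>2d$, the spaces $H_X,H_Y,H_{XY}$ equal $H^{m+1}(\XCal)$, $H^{m+1}(\YCal)$, $H^m(Z)$ with equivalent norms. (iii) The filling points are distinct and $\lambda_1,\lambda_2\in(0,1]$.
\end{assumption}
This assumption is in force throughout. Parts (i) and (ii) are the setting of \citet{Lin}, who take $m>2d+2$. Their conditions on the densities are not needed here. The letters $C,c$ and the notation $O(\cdot)$ refer to positive constants that depend only on $d$, $m$, the two domains and the three kernels. They do not depend on $n$, the points, $\hat\mu$, $\hat\nu$, $\lambda_1$ or $\lambda_2$.

Set $Q_{ij}=k_X(\tilde x_i,\tilde x_j)+k_Y(\tilde y_i,\tilde y_j)$, $z_i=w_{\hat\mu}(\tilde x_i)+w_{\hat\nu}(\tilde y_i)-\lambda_2\|\tilde x_i-\tilde y_i\|^2$ and $q^2=\|w_{\hat\mu}\|_{H_X}^2+\|w_{\hat\nu}\|_{H_Y}^2$. The matrix $K_{ij}=k_{XY}(\zeta_i,\zeta_j)$ is positive definite. Write $K=L^\top L$ for its Cholesky factorization, and let $\Phi^\star(\gamma)=L\Diag(\gamma)L^\top$ and $\Phi(X)=\diag(L^\top XL)$. The problem to be solved is
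\begin{equation}\label{prob}
f^\star=\min_{\gamma\in\br^n}\Big\{f(\gamma):=\tfrac{1}{4\lambda_2}\gamma^\top Q\gamma-\tfrac1{2\lambda_2}\gamma^\top z+\tfrac{q^2}{4\lambda_2}\ :\ \Phi^\star(\gamma)+\lambda_1I\succeq0\Big\}.
\end{equation}
The estimator is the value at a minimizer $\hat\gamma$ of
\[
\OT(\gamma)=\tfrac{q^2}{2\lambda_2}-\tfrac1{2\lambda_2}\textstyle\sum_i\gamma_i\big(w_{\hat\mu}(\tilde x_i)+w_{\hat\nu}(\tilde y_i)\big).
\]
For $w=(\gamma,X)$ with $X$ symmetric, put $\|w\|=\|\gamma\|_2+\|X\|_F$. The residual map of \citet{Lin} is
\begin{equation}\label{eq:R}
R(w)=\begin{pmatrix}\nabla f(\gamma)-\Phi(X)\\ X-\proj_{\SCal^n_+}\big(X-\Phi^\star(\gamma)-\lambda_1I\big)\end{pmatrix},
\end{equation}
where $\SCal_+^n$ is the positive semidefinite cone. Its zeros are the primal-dual solutions of Eq.~\eqref{prob}.

We write $\|\cdot\|_1$ for the nuclear norm of a matrix, $\circ$ for the entrywise product, and $\|h\|_H=(h^\top Hh)^{1/2}$. Costs are counted in exact arithmetic with $Q,z,K$ given. A square root or a Gaussian sample costs one operation, and an eigendecomposition costs $O(n^3)$.

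\section{Method and Analysis}\label{sec:alg}
We first restrict Eq.~\eqref{prob} to a bounded set and determine the barrier parameter of that set. We then explain how to follow the central path with few factorizations, and use this path to safeguard the SSN method.

\subsection{A bounded barrier model for kernel-based OT}
Let $A(\gamma)=\Diag(\gamma)+\lambda_1K^{-1}$. Since $LA(\gamma)L^\top=\Phi^\star(\gamma)+\lambda_1I$, the constraint in Eq.~\eqref{prob} is $A(\gamma)\succeq0$. With $x_l,y_l$ denoting the coordinate functions on $Z$, define
\[
c_0=\tfrac12\textstyle\sum_{l=1}^d\|x_l-y_l\|_{H_{XY}}^2,\qquad M=2+\|1\|_{H_X}\sqrt{q^2+4+4c_0},\qquad \sigma(\gamma)=M-\one^\top\gamma .
\]
The kernels are bounded, so $2\le M\le C$. Our domain and barrier are
\[
\DCal=\{\gamma: A(\gamma)\succ0,\ \sigma(\gamma)>0\},\qquad B(\gamma)=-\log\det A(\gamma)-\log\sigma(\gamma).
\]
\begin{proposition}\label{prop:mass}
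The set $\DCal$ is bounded and contains $0$. Every feasible $\gamma$ with $f(\gamma)\le f(0)+1$ satisfies $\sigma(\gamma)\ge1$. In particular, Eq.~\eqref{prob} has a minimizer, and all minimizers lie in $\overline\DCal$.
\end{proposition}

\subsection{Properties of the barrier $B$}
With $G=A(\gamma)^{-1}$ and $\sigma=\sigma(\gamma)$, we have
\begin{equation}\label{eq:deriv}
\nabla B(\gamma)=-\diag(G)+\sigma^{-1}\one,\qquad\nabla^2B(\gamma)=G\circ G+\sigma^{-2}\one\one^\top.
\end{equation}
We write $\|\cdot\|_\gamma^*$ for the norm defined by $\nabla^2B(\gamma)^{-1}$. A direction $h$ changes the slack by the relative amount $E_\gamma(h)=G^{1/2}\Diag(h)G^{1/2}$, and
\begin{equation}\label{eq:dir}
\nabla B(\gamma)^\top h=-\Tr E_\gamma(h)+\tfrac{\one^\top h}{\sigma},\qquad h^\top\nabla^2B(\gamma)h=\|E_\gamma(h)\|_F^2+\big(\tfrac{\one^\top h}{\sigma}\big)^2.
\end{equation}
A general $n\times n$ matrix satisfies only $\|E\|_1^2\le n\|E\|_F^2$. The matrices $E_\gamma(h)$ typically have full rank, but they obey the same inequality as matrices of rank $O(\lambda_1^{-d/m})$.

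\begin{theorem}\label{thm:barrier}
There is a constant $C_0$, depending only on $d$, $m$, the domains and the kernels, such that
\[
\|E_\gamma(h)\|_1^2\le C_0\lambda_1^{-d/m}\,\|E_\gamma(h)\|_F^2\qquad\text{for all }\gamma\in\DCal,\ h\in\br^n.
\]
Consequently, $B$ is a self-concordant barrier for $\DCal$ with parameter $\vartheta:=1+\min\{n,C_0\lambda_1^{-d/m}\}$. That is, $B$ is self-concordant and $\|\nabla B(\gamma)\|_\gamma^*\le\sqrt\vartheta$ on $\DCal$.
\end{theorem}
The proof uses the constraint to split $\gamma$ into a measure of bounded total variation and a small element of $H^{-m}$. This gives a cover of the filling points by $O(\lambda_1^{-d/m})$ balls, on each of which $\gamma$ is dominated by the penalty. Each ball then contributes a bounded effective rank. A different barrier cannot improve the exponent.

\begin{proposition}\label{prop:lower}
Suppose that every point of $Z$ is within distance $\lambda_1^{1/(2m)}$ of a filling point. Then every self-concordant barrier for $\DCal$ has parameter at least $c\lambda_1^{-d/m}$.
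\end{proposition}

\subsection{Newton updates}
Let $p$ be a convex quadratic or linear function. Let $g$ and $H$ be the gradient and Hessian of $p+B$ at $\gamma\in\DCal$, and put $\delta_p(\gamma)=\|g\|_{H^{-1}}$. We call $\gamma$ \emph{centered for $p$} if $\delta_p(\gamma)\le1/20$. The usual short-step estimates take the following form.

\begin{lemma}\label{lem:step}
(i) If $\gamma$ is centered for $p$ and $|a-1|\le1/(25\sqrt\vartheta)$, then $\delta_{ap}(\gamma)\le1/10$.
(ii) If $\delta_p(\gamma)\le1/10$ and $\|Hh+g\|_{H^{-1}}\le1/50$, then $\|h\|_H\le0.12$ and $\gamma+h$ is centered for $p$.
\end{lemma}
Hence $O(\sqrt\vartheta)$ Newton steps suffice to pass from $p$ to $2p$ or to $p/2$. We call this a \emph{stage}. With exact directions a stage costs $O(n^3\sqrt\vartheta)$, because each step inverts both $A(\gamma)$ and $H$. We now avoid both inversions.

In place of $G$ we keep a matrix $\tilde G=UU^\top$ whose defect $N=U^\top A(\gamma)U-I$ is small in Frobenius norm. When the defect becomes too large, we draw a standard Gaussian vector $\xi$. We let the columns of $V$ be an orthonormal basis of $\operatorname{span}\{N\xi,N^2\xi\}$, put $N_{11}=V^\top NV$, and update
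\begin{equation}\label{eq:update}
U\leftarrow U\Big(I+V\big((I+N_{11})^{-1/2}-I\big)V^\top-V(I+N_{11})^{-1}V^\top N(I-VV^\top)\Big).
\end{equation}
This change has rank at most two and costs $O(n^2)$. The nuclear norm bound in Theorem~\ref{thm:barrier} limits how often it is needed. The Newton systems are solved by conjugate gradients (CG), preconditioned by the Hessian at the start of the stage. Algorithm~\ref{alg:stage} gives the details.

\begin{algorithm}[t]
\caption{$\textsc{Stage}(\gamma,p,a)$, where $a\in\{1/2,2\}$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Set $T=\lceil20\sqrt\vartheta\rceil$. Compute $U$ with $U^\top A(\gamma)U=I$, and factorize $H_0=\nabla^2(p+B)(\gamma)$.
\FOR{$j=1,\dots,T$}
\STATE Form the gradient $\tilde g$ and Hessian $\tilde H$ of $a^{j/T}p+B$ at $\gamma$, with $UU^\top$ replacing $G$ in Eq.~\eqref{eq:deriv}.
\STATE Starting from $0$, run $\lceil100\vartheta^{3/2}\rceil$ CG iterations on $\tilde Hh=-\tilde g$ with preconditioner $H_0$, stopping earlier if the system is solved. Set $\gamma\leftarrow\gamma+h$.
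\STATE While $\|U^\top A(\gamma)U-I\|_F>1/100$, apply Eq.~\eqref{eq:update} with a fresh $\xi$.
\ENDFOR
\STATE Return $\gamma$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
If $\gamma$ is centered for $p$, then Algorithm~\ref{alg:stage} terminates almost surely and returns a point centered for $ap$. Its expected cost is $O(n^3+n^2\vartheta^2)$.
\end{lemma}

\subsection{Algorithm}
Suppose that $\gamma$ is centered for $tf$, and let $h$ be the exact Newton direction of $tf+B$ at $\gamma$. We associate with it the primal-dual pair
\begin{equation}\label{eq:v}
v(\gamma,t)=\Big(\gamma+h,\ \tfrac1tL^{-\top}\big(G-G\Diag(h)G\big)L^{-1}\Big).
\end{equation}
Algorithm~\ref{alg:main} keeps the acceptance rule of \citet{Lin} and replaces their EG iterates by these pairs. The SSN candidate is also theirs. Given $r_k=R(w_k)\neq0$, choose $\JCal_k$ in the Clarke Jacobian $\partial R(w_k)$ and $0<\mu_k\le\bar\theta\|r_k\|$, where $\bar\theta$ is fixed. The candidate is $w_k+\Delta w_k$, where
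\begin{equation}\label{eq:ssn}
\|(\JCal_k+\mu_kI)\Delta w_k+r_k\|\le\|r_k\|\,\|\Delta w_k\|.
\end{equation}
Their inexactness criterion implies Eq.~\eqref{eq:ssn}. If $r_k=0$, the candidate is $w_k$.

\begin{algorithm}[t]
\caption{SSN method with a path-following safeguard}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\vartheta$ and any $w_0$. Set $\gamma=0$, and let $p$ be the linear function with gradient $-\nabla B(0)$.
\STATE While $\|\nabla p\|_\gamma^*>1/40$, set $\gamma\leftarrow\textsc{Stage}(\gamma,p,1/2)$ and $p\leftarrow p/2$.
\STATE Set $t=1/(40+40\|\nabla f(\gamma)\|_\gamma^*)$, and update $\gamma$ by one exact Newton step for $tf+B$.
\STATE While $t<4\vartheta$, set $\gamma\leftarrow\textsc{Stage}(\gamma,tf,2)$ and $t\leftarrow2t$.
\FOR{$k=0,1,2,\dots$}
\STATE Do twice: $\gamma\leftarrow\textsc{Stage}(\gamma,tf,2)$ and $t\leftarrow2t$. Then set $v_{k+1}=v(\gamma,t)$.
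\STATE Compute an SSN candidate $\tilde w_{k+1}$ from $w_k$.
\STATE Let $w_{k+1}$ be whichever of $\tilde w_{k+1}$ and $v_{k+1}$ has the smaller residual norm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The global guarantee holds for arbitrary candidates. The linear solve in line~7 may therefore be truncated, or the line skipped. The operation counts below cover everything except this line, which is common to our method and that of \citet{Lin}.
\end{remark}

\subsection{Convergence Analysis}
Our main result is the following global rate.

\begin{theorem}\label{thm:global}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] Almost surely, for every $k\ge1$,
\[
\|R(w_k)\|\le\|R(v_k)\|\le\sqrt n\,2^{-k}.
\]
The first component $\gamma_k$ of $v_k$ is feasible, $f(\gamma_k)-f^\star\le4^{-k}$, and $|\OT(\gamma_k)-\OT(\hat\gamma)|\le q\lambda_2^{-1/2}2^{-k}$.
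\item[(ii)] In each iteration, the safeguard takes $O(\lambda_1^{-d/(2m)})$ Newton steps and $O(n^3+n^2\lambda_1^{-2d/m})$ expected operations. Lines 1--4 obey the same bounds multiplied by $\log(2/(\lambda_1\lambda_2))$.
\end{enumerate}
In particular, if $\lambda_1\ge n^{-m/(2d)}$, then a point with $\|R(w)\|\le\epsilon\le1$ is found in $O\big(n^3\log\frac{2n}{\lambda_1\lambda_2\epsilon}\big)$ expected operations.
\end{theorem}
An EG step needs a projection onto $\SCal^n_+$, so it also costs $O(n^3)$. The rate thus improves from $1/\sqrt k$ to $2^{-k}$ at the same order of cost. The condition numbers of $K$ and $Q$ do not enter the bounds, even through a logarithm. The number of Newton steps needed for a given accuracy in $f$ or $\OT$ is bounded independently of $n$.

\begin{remark}
Since $m>2d$, the condition $\lambda_1\ge n^{-m/(2d)}$ includes the choices $\lambda_1=n^{-1/2}$ and $\lambda_1=1/n$ that appear in \citet{Lin}. For large $n$, it also includes the whole range $\lambda_1\gtrsim n^{-(m-d)/(2d)}\log n$ of \citet[Theorem~2]{Vacher}. With exact mean embeddings, their estimator has error $\epsilon$ for $n=\tilde O(\epsilon^{-2d/(m-d)})$. For $m>2d$, their total cost $\tilde O(\epsilon^{-7d/(m-d)})$ therefore becomes $\tilde O(\epsilon^{-6d/(m-d)})$.
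\end{remark}

\begin{remark}
The gain persists with fast matrix multiplication of exponent $\omega$, under which the SSIPM costs $n^{\omega+1/2+o(1)}$ per halving of the error. The term $n^3$ in the cost of computing $v_k$ comes from $O(1)$ products, inversions and Cholesky factorizations. For $\lambda_1=n^{-1/2}$, our cost per halving is therefore $n^{\omega+o(1)}+O(n^{2+d/m})$, with $d/m<1/2$.
\end{remark}

The new safeguard does not disturb the local behavior of the SSN steps.

\begin{theorem}\label{thm:local}
Suppose that $R(w^\star)=0$, that all elements of $\partial R(w^\star)$ are invertible, and that the candidates satisfy Eq.~\eqref{eq:ssn} whenever $w_k$ is near $w^\star$. Then $w_k\to w^\star$ almost surely, from every $w_0$. Moreover, there are instance-dependent constants $r_\star,C_\star>0$ such that $\|R(w_{k+1})\|\le C_\star\|R(w_k)\|^2$ whenever $\|R(w_k)\|\le r_\star$. This holds in particular for all $k\ge\max\{1,\log_2(\sqrt n/r_\star)\}$.
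\end{theorem}

\section{Concluding Remarks}\label{sec:conclu}
The smoothness that makes kernel-based OT statistically efficient also reduces its barrier parameter from $n$ to $O(\lambda_1^{-d/m})$. This yields a safeguarded SSN method with a global linear rate and cubic expected cost per safeguard step.

These are complexity results in exact arithmetic, and we report no experiments. The constants are large and may grow rapidly with $d$ and $m$, and the algorithm takes $\vartheta$ as an input. Proposition~\ref{prop:lower} is a lower bound for barriers, not for all algorithms. Our proof does not cover Gaussian kernels or the range $d<m\le2d$.

\appendix

\section{Proof of Proposition~\ref{prop:mass}}
For $\gamma\in\br^n$ and a function $g$, write $\gamma[g]=\sum_i\gamma_ig(\zeta_i)$. Put $e_X=\sum_i\gamma_ik_X(\tilde x_i,\cdot)-w_{\hat\mu}$, and define $e_Y$ in the same way. Expanding the squares gives
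\begin{equation}\label{eq:f}
f(\gamma)=\tfrac1{4\lambda_2}\big(\|e_X\|_{H_X}^2+\|e_Y\|_{H_Y}^2\big)+\tfrac12\textstyle\sum_{l=1}^d\gamma[(x_l-y_l)^2].
\end{equation}
Recall that $b^\top K^{-1}b$ is the least squared $H_{XY}$-norm of a function with values $b$ at the filling points. Hence $A(\gamma)\succeq0$ implies $\gamma[g^2]\ge-\lambda_1\|g\|_{H_{XY}}^2$, and the last term of Eq.~\eqref{eq:f} is at least $-c_0$. If also $f(\gamma)\le f(0)+1$, then $\|e_X\|_{H_X}^2\le q^2+4+4c_0$. Therefore $\one^\top\gamma-1=\langle1,e_X\rangle_{H_X}\le M-2$, which says that $\sigma(\gamma)\ge1$.

Clearly $0\in\DCal$, so $\overline\DCal=\{A(\gamma)\succeq0,\ \sigma(\gamma)\ge0\}$. This set is compact, since on it $\gamma_i\ge-\lambda_1(K^{-1})_{ii}$ and $\one^\top\gamma\le M$. The remaining claims follow.

\section{Proof of Theorem~\ref{thm:barrier}}
Let $\|g\|_m^2=\sum_{|\alpha|\le m}\|\partial^\alpha g\|_{L^2}^2$ on $H^m=H^m(\br^{2d})$, and put $s=m-d$. Open balls are denoted by $\ball(\zeta,\rho)$. Besides the Sobolev embedding, extension and Poincar\'e theorems, we use Moser's inequality $\|g^2\|_m\le C\|g\|_\infty\|g\|_m$ \citep[Chapter~13, Section~3]{Taylor}. We begin with a local estimate, which is where $m>2d$ is needed.

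\begin{lemma}\label{lem:local}
Let $g_1,\dots,g_r\in H^m$ be supported in one ball of radius $\rho\le1$, and suppose that $\|\sum_ia_ig_i\|_m\le\|a\|_2$ for all $a\in\br^r$. Then, for all signs $\epsilon_i$ and with $C$ independent of $r$,
\[
\|g_i\|_\infty\le C\rho^s,\qquad\Big\|\sum_i\epsilon_ig_i^2\Big\|_m\le C\rho^s .
\]
\end{lemma}
\emph{Proof.} On functions supported in a ball of radius at most one, $\|\cdot\|_m$ is uniformly equivalent to the seminorm of order $m$. Dilating the ball to unit radius multiplies this seminorm by $\rho^s$. It therefore suffices to treat $\rho=1$, and we may regard the functions as defined on the torus $(\br/2\pi\mathbb Z)^{2d}$. The first bound is then the Sobolev embedding.

For the second, let $\langle\xi\rangle=1+|\xi|$ and expand $g_i(\zeta)=\sum_{\xi\in\mathbb Z^{2d}}P_{\xi i}\langle\xi\rangle^{-m}e^{\mathrm i\xi\cdot\zeta}$. By hypothesis, the matrix $P$ has operator norm at most $C$. So does $W=P\Diag(\epsilon)P^*$. In particular, each row and column of $W$ has $\ell_2$-norm at most $C$. Since the $g_i$ are real,
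\[
\sum_i\epsilon_ig_i(\zeta)^2=\sum_{\xi,\xi'}W_{\xi\xi'}\langle\xi\rangle^{-m}\langle\xi'\rangle^{-m}e^{\mathrm i(\xi-\xi')\cdot\zeta}.
\]
The series converges absolutely, because $\sum_\xi\langle\xi\rangle^{-m}<\infty$ for $m>2d$. Fix $\xi'$. The terms with $|\xi|\ge|\xi'|$ have distinct frequencies and satisfy $\langle\xi-\xi'\rangle\le2\langle\xi\rangle$. Their sum thus has $H^m$-norm at most $C\langle\xi'\rangle^{-m}(\sum_\xi|W_{\xi\xi'}|^2)^{1/2}\le C\langle\xi'\rangle^{-m}$, which is summable over $\xi'$. The terms with $|\xi|<|\xi'|$ are treated in the same way with $\xi$ fixed. \hfill$\square$

\paragraph{Normalization.} Dividing $\gamma$, $h$ and $A(\gamma)$ by $\lambda_1$ leaves $E=E_\gamma(h)$ unchanged. We may thus assume that
\[
A=\Diag(\gamma)+K^{-1}\succ0,\qquad\one^\top\gamma\le\Lambda:=M/\lambda_1,
\]
where $\Lambda\ge1$. We must show that $\|E\|_1^2\le C\Lambda^{d/m}\|E\|_F^2$.

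For $g\in H^m$, let $\bar g\in\br^n$ be its vector of values at the filling points. For $b\in\br^n$, let $g_b$ be the interpolant of $b$ of least $\|\cdot\|_m$-norm. It depends linearly on $b$. The bounded convex domain $Z$ has a Sobolev extension operator, so $\kappa^{-1}\|g_b\|_m^2\le b^\top K^{-1}b\le\kappa\|g_b\|_m^2$ for a constant $\kappa$ that does not depend on the points. Hence
\begin{equation}\label{eq:form}
0\le\bar g^\top A\bar g\le\gamma[g^2]+\kappa\|g\|_m^2,\qquad b^\top Ab\ge\gamma[g_b^2]+\kappa^{-1}\|g_b\|_m^2 .
\end{equation}

\paragraph{Step 1: a positive measure that controls $\gamma$.} Define $\|g\|_\Lambda=\|g\|_\infty+\Lambda^{-1/2}\|g\|_m$ and $\Gamma=\sup\{|\gamma[g]|:\|g\|_\Lambda\le1\}$. Note that $\Gamma\le\sum_i|\gamma_i|$ is finite. Let $\|g\|_\Lambda\le1$. Moser's inequality gives $\|g^2\|_\Lambda\le C$, so $\bar g^\top A\bar g\le C(\Gamma+\Lambda)$ by Eq.~\eqref{eq:form}. We also have $\bar g^\top K^{-1}\bar g\le\kappa\Lambda$ and $\one^\top K^{-1}\one\le\|1\|_{H_{XY}}^2$, and thus $\one^\top A\one\le C\Lambda$. The Cauchy--Schwarz inequality for $A$ and for $K^{-1}$ yields
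\[
|\gamma[g]|=|\one^\top A\bar g-\one^\top K^{-1}\bar g|\le C\sqrt{\Lambda(\Gamma+\Lambda)}+C\sqrt\Lambda .
\]
Taking the supremum over $g$ and solving for $\Gamma$ gives $\Gamma\le C\Lambda$. In other words,
\begin{equation}\label{eq:apriori}
|\gamma[g]|\le C\big(\Lambda\|g\|_\infty+\sqrt\Lambda\,\|g\|_m\big)\qquad\text{for all }g\in H^m .
\end{equation}
The map $g\mapsto(g,(\partial^\alpha g)_{|\alpha|\le m})$ embeds $H^m$ into the product of the space of continuous functions vanishing at infinity and finitely many copies of $L^2$. By Eq.~\eqref{eq:apriori} and the Hahn--Banach and Riesz theorems,
\[
\gamma[g]=\int g\,d\pi_0+\sum_{|\alpha|\le m}\int\beta_\alpha\,\partial^\alpha g\,d\zeta,\qquad|\pi_0|(\br^{2d})\le C\Lambda,\qquad\sum_\alpha\|\beta_\alpha\|_{L^2}^2\le C\Lambda,
\]
for some signed measure $\pi_0$ and functions $\beta_\alpha$. The positive measure $\pi=|\pi_0|+\sum_\alpha\beta_\alpha^2\,d\zeta$ has mass at most $C\Lambda$. For $g$ supported in a ball $\ball$, it satisfies
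\begin{equation}\label{eq:control}
|\gamma[g]|\le\pi(\ball)\|g\|_\infty+\sqrt{\pi(\ball)}\,\|g\|_m .
\end{equation}

\paragraph{Step 2: an adapted covering.} Let $\varepsilon\in(0,1]$ be a constant, to be fixed in Step~3. Until then, the constants $C$ do not depend on it. Define
\[
\rho(\zeta)=\max\{\rho\in(0,1]:\pi(\ball(\zeta,\rho))\le\varepsilon^2\rho^{-2s}\}.
\]
The maximum exists because $\pi$ is finite and the measure of an open ball is left-continuous in its radius. The function $\rho$ is $1$-Lipschitz, since $\ball(\zeta',\rho(\zeta)-|\zeta-\zeta'|)\subset\ball(\zeta,\rho(\zeta))$ and $\rho^{-2s}$ is decreasing.

Choose a maximal set of filling points $o_1,\dots,o_J$ for which the balls $\ball(o_j,\rho_j/20)$ are disjoint, where $\rho_j=\rho(o_j)$. For each filling point $\zeta$ there is then a $j$ with
\[
|\zeta-o_j|<(\rho(\zeta)+\rho_j)/20\le(2\rho_j+|\zeta-o_j|)/20 .
\]
So the balls $\ball(o_j,\rho_j/8)$ cover the filling points. Put $\ball_j=\ball(o_j,\rho_j/2)$. If $\ball_i$ meets $\ball_j$, the Lipschitz property gives $1/3\le\rho_i/\rho_j\le3$. Comparing volumes shows that each $\ball_j$ meets at most $C$ of the others.

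To bound $J$, take $\tau\in\{1,\frac12,\frac14,\dots\}$ and let $J_\tau$ count the indices with $\tau/2<\rho_j\le\tau$. Their centers lie in $Z$ and are $\tau/20$-separated. Hence $J_\tau\le C\tau^{-2d}$, and the corresponding balls $\ball(o_j,2\tau)$ have overlap at most $C$. If $\tau\le1/2$, each of these balls has $\pi$-measure greater than $\varepsilon^2(2\tau)^{-2s}$, by the definition of $\rho_j$. So we also have $J_\tau\le C\varepsilon^{-2}\Lambda\tau^{2s}$. Use the first bound for $\tau\ge\Lambda^{-1/(2m)}$ and the second for smaller $\tau$. Summing the two geometric series gives
\begin{equation}\label{eq:J}
J\le C\varepsilon^{-2}\Lambda^{d/m}.
\end{equation}

Let $\varphi_j$ be a rescaled copy of a fixed bump function, equal to one on $\ball(o_j,\rho_j/8)$ and supported in $\ball(o_j,\rho_j/4)$. Put $\psi_j=\varphi_j\cdot\Upsilon(\sum_i\varphi_i^2)$, where $\Upsilon$ is a fixed smooth function on $\br$ with $\Upsilon(t)=t^{-1/2}$ for $t\ge1$. Then $\sum_j\psi_j^2=1$ at every filling point. Since each ball has a bounded number of neighbors, all of comparable radius, $|\partial^\alpha\psi_j|\le C\rho_j^{-|\alpha|}$ for $|\alpha|\le m$.

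\paragraph{Step 3: coercivity on a subspace of small codimension.} We have $\pi(\ball_j)\le\varepsilon^2\rho_j^{-2s}$. Eq.~\eqref{eq:control} and Lemma~\ref{lem:local} with $r=1$ therefore give
\begin{equation}\label{eq:small}
|\gamma[g^2]|\le C\varepsilon\|g\|_m^2\qquad\text{for }g\text{ supported in }\ball_j .
\end{equation}
Let $\mathcal W$ be the space of all $b\in\br^n$ such that, for every $j$, the function $g_b$ is orthogonal in $L^2(\ball_j)$ to the polynomials of degree less than $m$. Its codimension is at most $CJ$. For $b\in\mathcal W$, the Poincar\'e inequality gives $\|\partial^\alpha g_b\|_{L^2(\ball_j)}\le C\rho_j^{m-|\alpha|}\|g_b\|_{H^m(\ball_j)}$ for $|\alpha|\le m$. By the Leibniz rule,
\begin{equation}\label{eq:cut}
\|\psi_jg_b\|_m\le C\|g_b\|_{H^m(\ball_j)}.
\end{equation}
Eqs.~\eqref{eq:small} and~\eqref{eq:cut} and the bounded overlap imply $|\gamma[g_b^2]|\le\sum_j|\gamma[(\psi_jg_b)^2]|\le C\varepsilon\|g_b\|_m^2$. Fix $\varepsilon$ so that this last factor $C\varepsilon$ is at most $1/(2\kappa)$. Then Eq.~\eqref{eq:form} gives
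\begin{equation}\label{eq:coercive}
\|g_b\|_m^2\le2\kappa\,b^\top Ab\qquad\text{for all }b\in\mathcal W .
\end{equation}

\paragraph{Step 4: an upper bound on the nuclear norm.} Define
\[
\eta_j=\rho_j^s\max\big\{h[g]:\ \|g\|_m\le1,\ \operatorname{supp}g\subset\overline{\ball(o_j,\rho_j/4)}\big\},
\]
and let $\phi_j$ attain the maximum. Let $P$ be the orthogonal projector onto $A^{1/2}\mathcal W$. Choose an orthonormal basis $(A^{1/2}b_i)$ of this space consisting of eigenvectors of $PEP$. The corresponding eigenvalues are $b_i^\top\Diag(h)b_i=h[g_{b_i}^2]$. Let $\epsilon_i$ be their signs.

By Eqs.~\eqref{eq:cut} and~\eqref{eq:coercive}, $\|\sum_ia_i\psi_jg_{b_i}\|_m\le C\|a\|_2$ for all $a$ and $j$. Lemma~\ref{lem:local} thus yields
\[
\|PEP\|_1=\sum_jh\Big[\sum_i\epsilon_i(\psi_jg_{b_i})^2\Big]\le C\sum_j\eta_j\le C\sqrt J\,\|\eta\|_2 .
\]
The matrix $E-PEP$ has rank at most $CJ$ and Frobenius norm at most $\|E\|_F$. Therefore
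\begin{equation}\label{eq:upper}
\|E\|_1\le C\sqrt J\,\big(\|E\|_F+\|\eta\|_2\big).
\end{equation}

\paragraph{Step 5: a lower bound on the Frobenius norm.} Rescaling a fixed bump gives a function $\chi_j$ that is supported in $\ball_j$, equals $\rho_j^s$ on $\overline{\ball(o_j,\rho_j/4)}$, and has $\|\chi_j\|_m\le C$. Let $F_1$ and $F_2$ be the $n\times J$ matrices with columns $A^{1/2}\bar\chi_j$ and $A^{1/2}\bar\phi_j$. Then
\[
(F_1^\top EF_2)_{jj}=h[\chi_j\phi_j]=\eta_j .
\]
The intersection graph of the balls $\ball_j$ has bounded degree, so the indices split into at most $C$ classes of pairwise disjoint balls. For $a$ supported on one class, Eqs.~\eqref{eq:form} and~\eqref{eq:small} give
\[
\|F_2a\|_2^2\le\sum_ja_j^2\big(\gamma[\phi_j^2]+\kappa\|\phi_j\|_m^2\big)\le C\|a\|_2^2 .
\]
Summing over the classes shows that $F_2$ has operator norm at most $C$. The same argument applies to $F_1$. Hence $\|\eta\|_2\le\|F_1^\top EF_2\|_F\le C\|E\|_F$. Together with Eqs.~\eqref{eq:J} and~\eqref{eq:upper} and $M\le C$, this proves the first claim.

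Finally, $B$ is the log-determinant barrier of the affine block-diagonal matrix $\bar A(\gamma)=A(\gamma)\oplus\sigma(\gamma)$, so it is self-concordant. We have shown that $|\Tr E|\le\|E\|_1\le\sqrt{\vartheta-1}\,\|E\|_F$. Eq.~\eqref{eq:dir} and the Cauchy--Schwarz inequality now give $(\nabla B^\top h)^2\le\vartheta\,h^\top\nabla^2B\,h$.

\section{Proof of Proposition~\ref{prop:lower}}
Here and below we use the following facts from \citet[Sections~4.1 and~4.2]{Nesterov}. Let $F$ be self-concordant on a bounded open convex set, let $x$ be a point of that set, and let $H=\nabla^2F(x)$.
\begin{enumerate}
\item[(S1)] If $r=\|h\|_H<1$, then $x+h$ is in the domain and $(1-r)^2H\preceq\nabla^2F(x+h)\preceq(1-r)^{-2}H$. By integration, $\|\nabla F(x+h)-\nabla F(x)-Hh\|_{H^{-1}}\le r^2/(1-r)$.
\item[(S2)] If $\delta=\|\nabla F(x)\|_{H^{-1}}<1$, then the minimizer $x_F$ satisfies $\|x-x_F\|_H\le\delta/(1-\delta)$.
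\item[(S3)] If $F$ is a barrier with parameter $\vartheta'$, then $\vartheta'\ge1$. For every $y$ in the closed domain, $\nabla F(x)^\top(y-x)\le\vartheta'$ and $\|y-x_F\|_{\nabla^2F(x_F)}\le\vartheta'+2\sqrt{\vartheta'}\le3\vartheta'$.
\end{enumerate}

Let $\tau=\lambda_1^{1/(2m)}$, and take a maximal $\tau$-separated subset of the filling points, of size $r$. Every point of $Z$ is within $2\tau$ of this subset, so $r\ge c\tau^{-2d}$. If $r=1$, the claim follows from $\vartheta'\ge1$. Assume that $r\ge2$.

Let $\DCal'$ consist of the vectors in $\DCal$ supported on the subset. A barrier for $\DCal$ with parameter $\vartheta'$ restricts to one for $\DCal'$. For a selected point $\zeta_i$, take a bump $g$ supported in $\ball(\zeta_i,\tau)$ with $g(\zeta_i)=1$ and $\|g\|_m^2\le C\tau^{2d-2m}$. Every $\gamma\in\overline{\DCal'}$ then satisfies
\[
\gamma_i=\gamma[g^2]\ge-C\lambda_1\tau^{2d-2m}=-C\tau^{2d}.
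\]
Let $x$ minimize the restricted barrier, and choose a selected index $i$ with $x_i\le M/r$. The vector $y$ with $y_i=M$ and all other entries zero lies in $\overline{\DCal'}$. By (S1) and (S3), so does $x-(y-x)/(3\vartheta')$. Its $i$th coordinate gives
\[
\frac{M/2}{3\vartheta'}\le\frac{M-x_i}{3\vartheta'}\le x_i+C\tau^{2d}\le C\tau^{2d}.
\]
Thus $\vartheta'\ge c\tau^{-2d}=c\lambda_1^{-d/m}$.

\section{Proof of Lemma~\ref{lem:step}}
(i) The gradient of $ap+B$ is $ag+(1-a)\nabla B$. Its Hessian dominates both $\min\{a,1\}H$ and $\nabla^2B$. By Theorem~\ref{thm:barrier},
\[
\delta_{ap}(\gamma)\le\max\{a,1\}\,\delta_p(\gamma)+|1-a|\sqrt\vartheta\le\tfrac{1.04}{20}+\tfrac1{25}<\tfrac1{10}.
\]
(ii) The triangle inequality gives $\|h\|_H\le\frac1{10}+\frac1{50}=0.12$. Applying (S1) to the self-concordant function $p+B$, we get $\gamma+h\in\DCal$ and
\[
\delta_p(\gamma+h)\le\tfrac1{0.88}\big(0.02+\tfrac{0.12^2}{0.88}\big)<\tfrac1{20}.
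\]

\section{Proof of Lemma~\ref{lem:stage}}
Let $\gamma^0$ be the input and $p_j=a^{j/T}p$. We prove by induction that, at the start of step $j$, the point $\gamma$ is centered for $p_{j-1}$ and $\|N\|_F\le0.01$. This holds for $j=1$. Let $g$ and $H$ be the true gradient and Hessian of $p_j+B$ at $\gamma$. Since $|a^{1/T}-1|\le1/(25\sqrt\vartheta)$, Lemma~\ref{lem:step}(i) gives $\|g\|_{H^{-1}}\le0.1$.

\paragraph{Step 1: the approximate Newton system.} The matrix $N'=A(\gamma)^{1/2}\tilde GA(\gamma)^{1/2}-I$ has the same eigenvalues as $N$. For every $h$, we have $|h^\top\diag(\tilde G-G)|=|\Tr(E_\gamma(h)N')|\le0.01\|h\|_H$. Also $0.99\,G\preceq\tilde G\preceq1.01\,G$. With the Schur product theorem, these facts give
\begin{equation}\label{eq:approx}
\|\tilde g-g\|_{H^{-1}}\le0.01,\qquad0.99^2H\preceq\tilde H\preceq1.01^2H .
\end{equation}

\paragraph{Step 2: the preconditioned spectrum.} Let $x$ and $y$ minimize $p'+B$ and $bp'+B$, where $p'$ is a convex quadratic and $1\le b\le2$. Monotonicity of $\nabla p'$ gives $\nabla B(y)^\top(y-x)\le b\,\nabla B(x)^\top(y-x)$. If $\bar\alpha_i$ are the eigenvalues of $\bar A(y)^{-1}\bar A(x)$, then (S3) yields
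\begin{equation}\label{eq:move}
\sum_i(\bar\alpha_i+\bar\alpha_i^{-1}-2)=(\nabla B(y)-\nabla B(x))^\top(y-x)\le(b-1)\vartheta\le\vartheta .
\end{equation}
The left side is symmetric in $x$ and $y$. The bound therefore applies to the minimizers $x$ of $p+B$ and $y$ of $p_{j-1}+B$, for either value of $a$. It implies $1/(3\vartheta)\le\bar\alpha_i\le3\vartheta$. Since $\alpha+\alpha^{-1}-2\ge\alpha/4$ for $\alpha\ge2$, it also implies $\sum_{\bar\alpha_i\ge2}\bar\alpha_i\le4\vartheta$.

By (S2), $\frac{18}{19}\bar A(\gamma^0)\preceq\bar A(x)\preceq\frac{20}{19}\bar A(\gamma^0)$, and the same holds for $\gamma$ and $y$. By the min-max principle, the ordered eigenvalues $\alpha_i$ of $\Theta=\bar A(\gamma^0)^{1/2}\bar A(\gamma)^{-1}\bar A(\gamma^0)^{1/2}$ are within a factor two of the ordered $\bar\alpha_i$. Hence
\[
\frac1{6\vartheta}\le\alpha_i\le6\vartheta,\qquad\sum_{\alpha_i\ge4}\alpha_i\le8\vartheta .
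\]
If $\alpha_i\alpha_l>24\vartheta$, then both factors exceed $4$. There are thus at most $(8\vartheta)^2/(24\vartheta)\le3\vartheta$ such pairs $(i,l)$.

Let $\bar E(h)=E_{\gamma^0}(h)\oplus(-\one^\top h/\sigma(\gamma^0))$, written in an orthonormal eigenbasis of $\Theta$. Then
\[
h^\top\nabla^2B(\gamma^0)h=\sum_{i,l}\bar E(h)_{il}^2,\qquad h^\top\nabla^2B(\gamma)h=\sum_{i,l}\alpha_i\alpha_l\bar E(h)_{il}^2 .
\]
Moreover, $\frac12\nabla^2p\preceq\nabla^2p_j\preceq2\nabla^2p$. It follows that $H\succeq H_0/(36\vartheta^2)$. It also follows that $h^\top Hh\le24\vartheta\,h^\top H_0h$ whenever $\bar E(h)$ vanishes at the exceptional pairs, which defines a subspace of codimension at most $3\vartheta$. By Eq.~\eqref{eq:approx}, the eigenvalues of $H_0^{-1}\tilde H$ lie in $\mathcal I=[1/(37\vartheta^2),25\vartheta]$, except for at most $3\vartheta$ larger ones.

\paragraph{Step 3: accuracy of CG.} Let $\tilde h=-\tilde H^{-1}\tilde g$. After $r$ iterations, the relative error of CG in the $\tilde H$-norm is at most the maximum of $|P|$ on the spectrum of $H_0^{-1}\tilde H$, for any polynomial $P$ of degree at most $r$ with $P(0)=1$. As in \citet{AL}, take the normalized Chebyshev polynomial of degree $\lceil81\vartheta^{3/2}\rceil$ for $\mathcal I$, and multiply it by $1-x/\beta$ for each eigenvalue $\beta>25\vartheta$. These extra factors are at most one in absolute value on $\mathcal I$. The total degree is at most $100\vartheta^{3/2}$, and $|P|\le2\exp(-162/\sqrt{925})<0.01$ on the spectrum. Thus $\|h-\tilde h\|_{\tilde H}\le0.01\|\tilde h\|_{\tilde H}$.

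By Eq.~\eqref{eq:approx}, $\|\tilde h\|_H\le0.11/0.99^2<0.113$. Therefore
\[
\|Hh+g\|_{H^{-1}}\le\|h-\tilde h\|_H+\|(H-\tilde H)\tilde h\|_{H^{-1}}+\|g-\tilde g\|_{H^{-1}}\le0.002+0.003+0.01<\tfrac1{50}.
\]
By Lemma~\ref{lem:step}(ii), $\|h\|_H\le0.12$ and $\gamma+h$ is centered for $p_j$. The induction is complete once line~5 is shown to terminate.

\paragraph{Step 4: the number of corrections.} We use the potential $\Pi=\|N\|_1+2\|N\|_F^2$, which is initially zero. A Newton step adds $U^\top\Diag(h)U=O^\top E_\gamma(h)O$ to $N$, where $O=A(\gamma)^{1/2}U$ satisfies $O^\top O\preceq1.01\,I$. This term has Frobenius norm at most $0.13$. By Theorem~\ref{thm:barrier}, it has nuclear norm at most $0.13\sqrt\vartheta$. After the step, $\|N\|_F\le1/4$, and $\Pi$ has grown by at most $\sqrt\vartheta$. The total growth in a stage is at most $T\sqrt\vartheta\le21\vartheta$.

Now consider a correction with $0.01<\|N\|_F\le1/4$. Split $N$ into blocks along the range of $V$ and its orthogonal complement. Eq.~\eqref{eq:update} is block Gaussian elimination on $I+N$, so the new defect is
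\[
N^+=0\oplus(N_{22}-W),\qquad W=N_{21}(I+N_{11})^{-1}N_{12}\succeq0 .
\]
Let $b=\|N_{21}\|_F^2\le1/32$. Then $\|W\|_F\le\|W\|_1\le4b/3$. Using $\|N_{11}\|_1+\|N_{22}\|_1\le\|N\|_1$ and $\|N_{22}\|_F^2+2b\le\|N\|_F^2$, we obtain
\[
\|N^+\|_1\le\|N\|_1-\|N_{11}\|_1+\tfrac43b,\qquad\|N^+\|_F^2\le\|N_{22}\|_F^2+\tfrac23b+\tfrac{16}9b^2\le\|N\|_F^2-b .
\]
So a correction never increases $\|N\|_F$, and it lowers $\Pi$ by at least $\|N_{11}\|_1$. In particular, $\|N\|_1\le21\vartheta$ throughout the stage.

Both $N\xi$ and $N^2\xi$ lie in the range of $V$, so $\|N_{11}\|_1\ge\|N^2\xi\|_2/\|N\xi\|_2$. Since $\mathbb E\|N^2\xi\|_2^4\le3\|N^2\|_F^4$, the Paley--Zygmund inequality gives $\|N^2\xi\|_2^2\ge\frac12\|N^2\|_F^2$ with probability at least $1/12$. By Markov's inequality, $\|N\xi\|_2^2>24\|N\|_F^2$ with probability at most $1/24$. H\"older's inequality for the eigenvalues gives $\|N\|_F^3\le\|N\|_1\|N^2\|_F$. Hence, conditionally on the past and with probability at least $1/24$,
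\[
\|N_{11}\|_1\ge\frac{\|N^2\|_F}{7\|N\|_F}\ge\frac{\|N\|_F^2}{7\|N\|_1}\ge\frac{10^{-4}}{147\,\vartheta}.
\]
As $\Pi\ge0$, this event can occur only $O(\vartheta^2)$ times in a stage. The expected number of corrections is therefore $O(\vartheta^2)$, and line~5 terminates almost surely.

\paragraph{Step 5: cost.} We store $U$, $\tilde G$ and $\tilde GA(\gamma)$. Computing them initially and factorizing $H_0$ costs $O(n^3)$. A Newton step changes $A(\gamma)$ by a diagonal matrix, and a correction changes $U$ by a matrix of rank at most two. In both cases the stored matrices can be updated in $O(n^2)$ operations. The same bound holds for forming $\tilde g$ and $\tilde H$, for one CG iteration, for applying $N$ to a vector, and for evaluating $\|N\|_F^2=\Tr((\tilde GA(\gamma)-I)^2)$. There are $O(T\vartheta^{3/2})=O(\vartheta^2)$ CG iterations and $O(\vartheta^2)$ expected corrections, which gives the stated cost.

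\section{Proof of Theorem~\ref{thm:global}}
\paragraph{Initialization.} Undoing the normalization in Eq.~\eqref{eq:apriori} gives $|\gamma[g]|\le C\|g\|_m$ for all $\gamma\in\DCal$. By extension, $|\gamma[g]|\le C\|g\|_{H^m(Z)}$ as well. We draw two consequences.

First, taking $g=g_b^2$ and $g=1$ shows that $A(\gamma)\preceq CK^{-1}=(C/\lambda_1)A(0)$ and $\sigma(\gamma)\le C$. By Eq.~\eqref{eq:deriv} and the Schur product theorem, $\nabla^2B(\gamma)\succeq c\lambda_1^2\nabla^2B(0)$. Hence $\|\nabla B(0)\|_\gamma^*\le C\sqrt\vartheta/\lambda_1$ on $\DCal$.

Second, taking $g$ in the unit balls of $H_X$ and $H_Y$, and $g=(x_l-y_l)^2$, shows through Eq.~\eqref{eq:f} that $|f|\le C/\lambda_2$ on $\DCal$. By convexity, $\nabla f(\gamma)^\top h\le f(\gamma+h)-f(\gamma)$. With (S1), this gives $\|\nabla f(\gamma)\|_\gamma^*\le C/\lambda_2$.

The point $0$ is centered for the initial $p$, and Lemma~\ref{lem:stage} preserves centering. By the first consequence, line~2 ends after $O(\log(2/\lambda_1))$ stages. At that time $\|\nabla B(\gamma)\|_\gamma^*\le\frac1{20}+\frac1{40}$. The choice of $t$ in line~3 gives $\delta_{tf}(\gamma)\le1/10$, so the Newton step produces a point centered for $tf$. By the second consequence, $t\ge c\lambda_2$. Line~4 thus ends after $O(\log(2/(\lambda_1\lambda_2)))$ stages.

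Each later iteration uses two stages, and $O(n^3)$ further operations for Eq.~\eqref{eq:v} and line~8. Since $\vartheta=O(\lambda_1^{-d/m})$, Lemma~\ref{lem:stage} proves (ii).

\paragraph{The objective.} Let $\gamma$ be centered for $tf$, and let $x$ minimize $tf+B$. Since $\hat\gamma\in\overline\DCal$, (S3) gives $f(x)-f^\star\le t^{-1}\nabla B(x)^\top(\hat\gamma-x)\le\vartheta/t$. By (S2), $f(\gamma)-f(x)\le\nabla f(\gamma)^\top(\gamma-x)\le(\sqrt\vartheta+\frac1{20})/(19t)$. Therefore
\begin{equation}\label{eq:gap}
f(\gamma)-f^\star\le2\vartheta/t .
\end{equation}
The pair $v_k$ is computed with $t\ge4^{k+1}\vartheta$, and $\gamma_k$ is centered by Lemma~\ref{lem:step}(ii). Hence $f(\gamma_k)-f^\star\le4^{-k}$. Optimality of $\hat\gamma$ gives $\|\gamma_k-\hat\gamma\|_Q^2\le4\lambda_2(f(\gamma_k)-f^\star)$. The Cauchy--Schwarz inequality in $H_X\times H_Y$ then yields
\[
|\OT(\gamma_k)-\OT(\hat\gamma)|\le\tfrac q{2\lambda_2}\|\gamma_k-\hat\gamma\|_Q\le q\lambda_2^{-1/2}2^{-k}.
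\]

\paragraph{The residual.} Write $v(\gamma,t)=(\gamma+h,X)$, where $t\ge4\vartheta$. Eq.~\eqref{eq:gap} and Proposition~\ref{prop:mass} give $\sigma=\sigma(\gamma)\ge1$. By centering and Eq.~\eqref{eq:dir}, the matrix $E=E_\gamma(h)$ has $\|E\|_F\le1/20$, and $|\one^\top h|/\sigma\le1/20$. Since $f$ is quadratic and $(G\circ G)h=\diag(G\Diag(h)G)$, the Newton equation reads
\[
\nabla f(\gamma+h)-\Phi(X)=-\frac1{t\sigma}\Big(1+\frac{\one^\top h}\sigma\Big)\one .
\]
The first block of $R$ thus has norm at most $2\sqrt n/t$.

Let $S=\Phi^\star(\gamma+h)+\lambda_1I$. Then
\[
S=LG^{-1/2}(I+E)G^{-1/2}L^\top,\qquad X=t^{-1}L^{-\top}G^{1/2}(I-E)G^{1/2}L^{-1}.
\]
Both matrices are positive definite, and $\langle X,S\rangle=t^{-1}\Tr(I-E^2)\le n/t$. Split $X-S=P_+-P_-$ into its positive and negative parts. The second block of $R$ is $X-P_+=S-P_-$, and its squared norm is
\[
\langle X-P_+,S-P_-\rangle=\langle X,S\rangle-\langle X,P_-\rangle-\langle P_+,S\rangle\le n/t .
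\]
Since $t\ge4$, we conclude that $\|R(v(\gamma,t))\|\le2\sqrt n/t+\sqrt{n/t}\le2\sqrt{n/t}$. For $t\ge4^{k+1}$ this is at most $\sqrt n\,2^{-k}$. Line~8 ensures $\|R(w_k)\|\le\|R(v_k)\|$, which proves (i). The last assertion follows because $\lambda_1\ge n^{-m/(2d)}$ is equivalent to $\lambda_1^{-2d/m}\le n$.

\section{Proof of Theorem~\ref{thm:local}}
In this proof, constants may depend on the instance. The local estimate is the classical one of \citet{QiSun}. The map $R$ is Lipschitz, and it is strongly semismooth because $\proj_{\SCal^n_+}$ is \citep{SunSun}. That is,
\[
R(w)-\JCal(w-w^\star)=O(\|w-w^\star\|^2)\qquad\text{for }\JCal\in\partial R(w)\text{ as }w\to w^\star .
\]
The map $\partial R$ is upper semicontinuous with compact values. So for $w$ near $w^\star$ and small $\mu\ge0$, the inverses of $\JCal+\mu I$ exist and are uniformly bounded. It follows that $\|w-w^\star\|=O(\|R(w)\|)$ near $w^\star$, and that $w^\star$ is an isolated zero. For $w_k$ near $w^\star$, Eq.~\eqref{eq:ssn} gives $\|\Delta w_k\|=O(\|r_k\|)$. Moreover,
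\[
(\JCal_k+\mu_kI)(\tilde w_{k+1}-w^\star)=\big[\JCal_k(w_k-w^\star)-r_k\big]+\mu_k(w_k-w^\star)+\big[(\JCal_k+\mu_kI)\Delta w_k+r_k\big],
\]
and each of the three terms is $O(\|r_k\|^2)$. Thus $\|R(w_{k+1})\|\le\|R(\tilde w_{k+1})\|=O(\|r_k\|^2)$.

It remains to show that every sequence with $R(u_j)\to0$ converges to $w^\star$. Let $\mathcal C=\br^n\times\SCal_+^n$ and $\FCal(w)=(\nabla f(\gamma)-\Phi(X),\Phi^\star(\gamma)+\lambda_1I)$. The map $\FCal$ is affine and monotone, and $R(w)=w-\proj_{\mathcal C}(w-\FCal(w))$. By Minty's lemma, a point $w\in\mathcal C$ is a zero of $R$ if and only if $\langle\FCal(u),u-w\rangle\ge0$ for all $u\in\mathcal C$. Put $\bar u_j=u_j-R(u_j)\in\mathcal C$. Monotonicity and the projection inequality give
\[
\langle\FCal(u),u-\bar u_j\rangle\ge\langle\FCal(\bar u_j),u-\bar u_j\rangle\ge-C\|R(u_j)\|\,\|u-\bar u_j\|\qquad\text{for all }u\in\mathcal C .
\]
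Suppose that $\|\bar u_j-w^\star\|\ge\epsilon$ along a subsequence. Decrease $\epsilon$ so that $R$ has no zero at distance $\epsilon$ from $w^\star$. Let $u_j'$ be the point of the segment $[w^\star,\bar u_j]$ at distance $\epsilon$ from $w^\star$. A convex combination of the inequalities for $w^\star$ and $\bar u_j$ gives
\[
\langle\FCal(u),u-u_j'\rangle\ge-C\|R(u_j)\|\,(\|u-w^\star\|+\epsilon).
\]
Any limit point of $(u_j')$ is then a zero of $R$ at distance $\epsilon$ from $w^\star$, a contradiction.

Hence there is $r_\star>0$ such that $\|R(w)\|\le r_\star$ places $w$ in the neighborhood where the local estimate holds. Theorem~\ref{thm:global}(i) now gives the remaining assertions.

\end{document}
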